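# A Characterization of Recoverable Sparsity Patterns in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which sparsity patterns make a two-layer ReLU network efficiently recoverable from Gaussian data. The answer depends on one number: the largest $t$ such that some $t$ inputs all feed the same $t$ neurons. For arbitrary real weights and biases on an unknown mask with $s$ edges, we reach error $\epsilon$ in time $(ds/\epsilon)^{O(t)}$, using $(s/\epsilon)^{O(t)}\log d$ samples and $O(s)$ memory. The recovered network fits inside the true mask, apart from an affine skip connection. Recovery is exact when the labels are noiseless and the neurons are nondegenerate. Conversely, on every mask and for small $\epsilon$, correlational query algorithms have cost $\epsilon^{-\Omega(t)}$ and general statistical query algorithms have cost $2^{\Omega(t)}$, even if they are given the mask.

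## 1 Introduction

Suppose that labels are produced by a two-layer ReLU network on $d$ inputs in which only $s$ hidden weights are nonzero. The positions of these weights form the network's *mask*. Which masks allow efficient recovery, whatever values the weights take? When recovery is expensive, what feature of the mask is responsible? For Gaussian inputs we show that a sparse network is hard to recover only when it contains a large dense one.

Sparse networks can match the accuracy of dense ones (Frankle and Carbin, 2019), and one would like to find them without storing a dense model. Fridovich-Keil and Pilanci (2026) formulated this as a signal recovery problem and gave a guarantee for iterative hard thresholding with memory linear in $s$. Their analysis enumerates the activation patterns of sparse neurons. For fan-in $k$ this takes at least $\binom dk$ steps, which is superpolynomial already at $k=\log d$. It also requires the activation patterns to be separated.

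Some restriction is unavoidable, since dense two-layer networks are cryptographically hard to learn (Li et al., 2024). Fan-in cannot be the right one, because a single neuron of any fan-in is easy. Nor can average degree, because a hard network can be padded with easy neurons.

The right parameter is the size $t$ of the largest fully connected $t\times t$ block of the mask. Differentiating the network in $t+1$ distinct inputs removes all but $t$ neurons, however wide the network is. The difficulty is that these neurons may be arbitrarily close together and may nearly cancel. We therefore recover clusters of neurons, using one low-order moment computation to propose them and one kernel statistic to certify them. Our results are as follows.

- **An algorithm for every mask.** We learn every two-layer network in time $(ds/\epsilon)^{O(t)}$ and memory $O(s)$, with no separation, rank, sign or quantization condition (Theorem 1). Under a separation condition we recover the weights exactly (Theorem 2).
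- **A lower bound for every mask.** The exponent $\Theta(t)$ is optimal for correlational algorithms on each individual mask. Exponential dependence on $t$ is necessary for all statistical query algorithms (Theorem 3).
- **Consequences.** All $s$-sparse two-layer networks are learnable in time $(ds/\epsilon)^{O(\sqrt s)}$, and the square root is optimal for statistical queries. Removing 1% of the connections of a dense $d\times d$ layer at random lowers the worst-case query cost from exponential to $d^{\Theta(\log d)}$. Under a standard lattice assumption, a subgraph-closed family of masks is learnable in polynomial time if and only if $t$ is bounded on it (Corollary 1).

## 2 Related work

### 2.1 Sparse Neural Networks

Besides Fridovich-Keil and Pilanci (2026), recovery guarantees have been given for random sparse weights. Arora et al. (2014) treat deep generative networks, and Sedghi and Anandkumar (2014) recover the first layer of a network with many outputs. Brand et al. (2023) identify architectures for which empirical risk minimization is tractable when the architecture is given. Here the mask is unknown, and both the mask and the weights are worst-case.

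### 2.2 Learning Two-Layer Networks

The closest algorithmic result is that of Diakonikolas and Kane (2024). Improving on Chen et al. (2023), they learn bias-free networks of width $m$ in time $(dm/\epsilon)^{O(m)}$ and output a polynomial. We replace $m$ in the exponent by $t\le m$, allow biases, and output a network. Polynomial time at arbitrary width is known for well-conditioned weights (Awasthi et al., 2021), positive output weights (Zheng, 2026; Diakonikolas et al., 2026), and boundedly many negative output weights (Liu and Yan, 2027). Those results restrict the values of the weights, while ours restricts only their positions.

Several of our ingredients have precedents. Random projections of moment tensors and clustering of nearby neurons appear in Chen et al. (2023) and Chen and Narayanan (2024). Wu and Yang (2020) use divided differences to compare moments without separation. Awasthi et al. (2021) handle biases with Hermite coefficients of consecutive orders. Chen et al. (2021) and Liu and Yan (2027) detect neurons through slope changes across hyperplanes.

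### 2.3 Lower Bounds

Goel et al. (2020) and Diakonikolas et al. (2020) prove correlational lower bounds for dense networks in high dimension. Our correlational bound fits inside a $t\times t$ block, and uses the counting argument of Szörényi (2009). Our general statistical query bound adapts the periodic targets of Song et al. (2017) and Diakonikolas et al. (2023), with a pairwise independence argument as in Chen et al. (2022).

## 3 Preliminaries

Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and $\|\cdot\|$ denotes the Euclidean norm or the Gaussian $L^2$ norm. We write $\varphi$ for the standard normal density and $He_n$, $He_\alpha$ for the monic Hermite polynomials in one and several variables. For $A\subseteq[d]$, let $w^A=\prod_{i\in A}w_i$. All implicit constants are absolute.

A *neuron* is a pair $v=(w,b)$ with $\|w\|=1$, and it computes $\sigma_v(x)=(\langle w,x\rangle+b)_+$. The planted network is
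$$f=\sum_{j=1}^m a_j\sigma_{v_j},\qquad v_j=(w_j,b_j).$$
A *mask* is a bipartite graph $G$ between inputs and neurons. The network is *on* $G$ if $w_{ji}\ne0$ only for edges $(i,j)$. We write $s$ for the number of edges and define
$$t=t(G)=\max\{u:\ G\text{ contains the complete bipartite graph }K_{u,u}\}.$$
Thus $m\le s$, $t\le\sqrt s$, and any $t+1$ inputs have at most $t$ neurons in common. The learner knows $s$ and $t$, but not $G$.

Since $\sigma_v-\sigma_{-v}$ is affine, we recover neurons up to sign and include an affine term in the output. Accordingly, let
$$\operatorname{dist}(v,v')=\min_\pm\|v\pm v'\|,\qquad \mu=\sum_j\frac{a_j}{2}\big(\delta_{v_j}+\delta_{-v_j}\big).$$
We call the $2m$ points $\pm v_j$ *atoms*. Joining atoms at Euclidean distance at most $\kappa$ gives a graph whose components are the *$\kappa$-clusters*.

We count real arithmetic, elementary functions, the normal distribution function and Gaussian draws at unit cost. Memory is the number of stored reals and indices. It excludes the read-only training set.

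A *statistical query* (SQ) returns $\mathbb E[\chi(x,f(x))]$ for a chosen $\chi$ with $|\chi|\le1$. A *correlational query* returns $\mathbb E[f(x)\chi(x)]$ for a chosen $\chi$ with $\|\chi\|\le1$; this is how gradients of the squared loss depend on the labels. An algorithm has *cost* $Q$ if it makes at most $Q$ queries and succeeds with probability $2/3$ whenever the answers have error at most $1/Q$.

## 4 Theoretical results

**Assumption 1** (Normalization). *We have $\sum_j|a_j|\le1$ and $|f(0)|\le1$. Labels are $y=f(x)+\xi$, where $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le1$.*

Every network satisfies the first condition after its output is rescaled. The next assumption is used only for exact recovery. Its first two parts are two-sided population versions of the activation pattern conditions of Fridovich-Keil and Pilanci (2026).

**Assumption 2** (Nondegenerate neurons). *For some $\gamma\in(0,1/2]$:*

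1. *Each neuron is active with probability in $[\gamma,1-\gamma]$.*
2. *The activations of any two neurons disagree with probability in $[\gamma,1-\gamma]$.*
3. *Every $a_j$ and every nonzero $w_{ji}$ has magnitude at least $\gamma$.*

For a target error $\epsilon\in(0,1)$, set
$$N=\lceil C_0s/\epsilon\rceil,\qquad B=\sqrt{8\ln N},\qquad h=N^{-30},\qquad \eta=N^{-C_1t},$$
where first $C_1$ and then $C_0$ are chosen sufficiently large. There are at most $N$ atoms. We call the $N^{-10}$-clusters *coarse* and the $N^{-120}$-clusters *fine*. Their diameters are at most $N^{-9}$ and $N^{-119}$. A coarse cluster $C$ is *heavy* if $|\mu(C)|\ge N^{-3}$ and it contains an atom with $|b|\le B$.

The algorithm uses two statistics. The first, for a random $g\sim\mathcal N(0,I_{d+1})$, is
$$u_{A,q,r}=\int w^A\,\varphi^{(q)}(b)\,\langle g,v\rangle^r\,w\;d\mu(v),\qquad |A|=t+1,\quad q\in\{3t,3t+1\},\quad 0\le r<2t. \tag{1}$$
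The factor $w^A$ vanishes on all but $2t$ atoms. Appendix A expresses (1) linearly in the moments $M_\alpha=\mathbb E[y\,He_\alpha(x)]$ with $|\alpha|\le7t$.

The second statistic measures the curvature of $f$ near the hyperplane of a neuron $v$:
$$\psi_v(x)=\frac1h\,\varphi\Big(\frac{\sqrt{1-h^2}\langle w,x\rangle+b}{h}\Big),\qquad K(v,v')=h\langle w,w'\rangle^2\,\mathbb E[\psi_v\psi_{v'}],\qquad T(v)=\int K(v,v')\,d\mu(v'). \tag{2}$$
Appendix B shows that $T(v)=\mathbb E[y\Psi_v(x)]$ for an explicit function $\Psi_v$.

The algorithm has three steps, each with its own batch of samples.

1. **Propose.** Estimate every $M_\alpha$ with $|\alpha|\le7t$ to accuracy $\eta$, and set estimates of magnitude at most $\eta$ to zero. Use the results $\hat M_\alpha$ to form $\hat u_{A,q,r}$. List the subspaces $\operatorname{span}\{\hat u_{A,q,r}:0\le r<2t\}$ for all $A,q$, together with all coordinate subspaces of dimension $t$. In an orthonormal basis of each subspace, normalize every nonzero vector with coordinates in $N^{-90}\mathbb Z\cap[-1,1]$. Pair it with every $b\in N^{-90}\mathbb Z\cap[-B-2,B+2]$. These pairs are the *candidates*.
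2. **Test and prune.** Visit the candidates one at a time. Estimate $T(v)$ to accuracy $N^{-20}$, and accept $v$ if the estimate has magnitude at least $2N^{-20}$. For an accepted candidate, delete the weights of magnitude at most $N^{-10}$ and renormalize $w$. Store the result unless it is within $\operatorname{dist}\le2N^{-9}$ of a stored neuron.
3. **Fit.** Fit output weights for the stored neurons by least squares over the unit $\ell_1$ ball, ignoring affine components. Obtain the affine component from the $\hat M_\alpha$ with $|\alpha|\le1$. Appendix C gives the formulas.

**Lemma 1** (The candidates cover the network). *Suppose the moment estimates have the prescribed accuracy. With probability at least $1-2/N$ over $g$, the following holds. Every atom $v'=(w',b')$ with $|b'|\le B+1$ whose fine cluster $C'$ satisfies $|\mu(C')|\ge N^{-19}$ is within $N^{-88}$ of a candidate.*

**Lemma 2** (The test is sound and complete). *The function $T$ is $h^{-2}$-Lipschitz, and:*

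*(a) If $|T(v)|\ge N^{-20}$, then $\operatorname{dist}(v,v_j)\le N^{-10}$ for some $j$.*

*(b) Every heavy cluster contains an atom $v'$ with $|T(v')|\ge N^{-19}$ whose fine cluster $C'$ satisfies $|\mu(C')|\ge N^{-19}$.*

Lemma 1 allows many false candidates, and Lemma 2(a) rejects them. Lemma 2(b) says that cancellation cannot hide a heavy cluster: some atom in it is both proposed and detected.

**Theorem 1** (Recovery on every mask). *Let $f$ be a network on $G$ satisfying Assumption 1. With probability at least $1-\epsilon$, the algorithm returns*
$$\hat f=\hat\ell+\sum_l\hat a_l\sigma_{\hat v_l}\qquad\text{with}\qquad\|\hat f-f\|\le\epsilon .$$
*There is an injective map $l\mapsto j(l)$ with $\operatorname{supp}\hat w_l\subseteq\operatorname{supp}w_{j(l)}$ and $\operatorname{dist}(\hat v_l,v_{j(l)})\le\epsilon$. The affine term $\hat\ell$ uses only inputs that feed a planted neuron. The algorithm needs*
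$$(s/\epsilon)^{O(t)}\log d\ \text{ samples},\qquad (ds/\epsilon)^{O(t)}\ \text{ time},\qquad O(s)\ \text{ memory}.$$
*It can also be run with correlational queries or statistical queries at cost $(ds/\epsilon)^{O(t)}$.*

**Theorem 2** (Exact recovery). *Suppose in addition that Assumption 2 holds and $\xi=0$. With probability at least $0.9$, one can recover all $a_j$ and all $\pm v_j$ exactly, up to their order, together with an affine term for which $\hat f=f$. This takes $(s/\gamma)^{O(t)}\log d$ samples, $(ds/\gamma)^{O(t)}$ time and $O(s)$ memory.*

**Remark 1** (Polynomial cases). The parameter $t$ is bounded if the fan-in is bounded, or the fan-out is bounded, or any two neurons share boundedly many inputs. It is also bounded with high probability for a random $d\times d$ mask of density $d^{-c}$, for any fixed $c>0$. In the last three cases the fan-in may be a power of $d$.

The next theorem shows that a dense block makes any mask hard.

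**Theorem 3** (Lower bounds on every mask). *Consider learning all networks on $G$ that satisfy Assumption 1 to error $\epsilon$, with $G$ known and labels noiseless.*

*(a) If $t\ge20$ and $\epsilon\le(30t)^{-4}$, the correlational cost is at least $\epsilon^{-t/20}$.*

*(b) Suppose some $k\ge3$ inputs have $W\ge C_2k$ neurons in common, where $C_2$ is an absolute constant. If $\epsilon\le W^{-3/2}/40$, the SQ cost is at least $(W/k)^{k/16}$. In particular, for large $t$ it is $2^{\Omega(t)}$ whenever $\epsilon\le t^{-3/2}/40$.*

**Corollary 1.**

*(a) For every mask and every $\epsilon\le(30ds)^{-4}$, the correlational cost is $\epsilon^{-\Theta(t(G))}$, whether or not the mask is known.*

*(b) Networks with $s$ hidden weights are learnable in time $(ds/\epsilon)^{O(\sqrt s)}$. Their SQ cost is $2^{\Omega(\sqrt s)}$ already at $\epsilon=1/\operatorname{poly}(s)$.*

*(c) Keep each edge of the complete $d\times d$ mask independently with probability $p\in[d^{-1/6},0.99]$. With probability $1-o(1)$, the SQ cost of learning all networks on this mask to error $1/d$ is $d^{\Theta(\log d/\log(1/p))}$.*

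*(d) Assume that no polynomial-time quantum algorithm solves GapSVP within polynomial factors. Let $\mathcal G$ be a family of masks closed under taking subgraphs. Networks on $\mathcal G$ are learnable under Assumption 1 in time $\operatorname{poly}(d,s,1/\epsilon)$ if and only if $t(G)$ is bounded on $\mathcal G$.*

**Remark 2** (Depth). Part (b) has no analogue with a second hidden layer. Appendix F gives three-layer networks with $s$ weights and SQ cost $2^{\Omega(s)}$ at error $1/\operatorname{poly}(s)$, in which every layer has $t=1$.

The appendices contain complete proofs.

## 5 Discussion

For two-layer networks on Gaussian data, the memory needed for recovery is linear in the number of weights, while the exponent of the running time is set by the largest dense block. Knowing the mask in advance changes only the constant in that exponent for correlational algorithms at high accuracy. The hard instances remain hard after the mask has been found.

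**Limitations and future work.** The constants in our exponents are large. We do not propose the algorithm for practical use and report no experiments. Our sample bound also grows exponentially with $t$. The bounds match on every mask only for correlational algorithms; for general SQ algorithms, a factor $\log(ds/\epsilon)$ can separate the logarithms of the two bounds. Our hard networks use biases, so some masks may be easier without them. It would be valuable to extend the characterization to other input distributions, and to find the corresponding parameter for deep networks, which by Remark 2 must account for connections across layers.

# Appendices

We use throughout that $N$ exceeds a large absolute constant, that $t\le\sqrt N$, and that $\mu$ has total variation at most 1. Let $R=\bigcup_j\operatorname{supp}w_j$, so $|R|\le s$.

For $z\sim\mathcal N(0,1)$, put $S(b)=\mathbb E(z+b)_+$. Then $S''=\varphi$. Differentiating $\mathbb E\,\sigma_v(x+u)=S(b+\langle w,u\rangle)$ at $u=0$ gives, for any unit vector $w'$,
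$$\mathbb E[\sigma_vHe_\alpha]=w^\alpha S^{(|\alpha|)}(b),\qquad \mathbb E\big[\sigma_v(x)He_n(\langle w',x\rangle)\big]=\langle w,w'\rangle^nS^{(n)}(b). \tag{3}$$
We also use
$$b\,\varphi^{(q)}(b)=-\varphi^{(q+1)}(b)-q\,\varphi^{(q-1)}(b),\qquad \sup|\varphi^{(q)}|\le\int|\varphi^{(q+1)}|=\mathbb E|He_{q+1}|\le\sqrt{(q+1)!}. \tag{4}$$

## A Proof of Lemma 1

*The random projection.* With probability at least $1-2/N$, both of the following hold:

- $|g_{d+1}|+\sum_{i\in R}|g_i|\le N^2$;
- $|\langle g,v-\tilde v\rangle|\ge\delta:=N^{-123}$ for all atoms $v,\tilde v$ in different fine clusters.

The first follows from Markov's inequality. For the second, each of the at most $N^2$ pairs fails with probability at most $N^{-3}$. Fix such a $g$.

*Computing (1) from moments.* Suppose $|\alpha|\le q'+2$. If $|\alpha|+q'$ is odd, then $\int w^\alpha\varphi^{(q')}(b)\,d\mu=0$ by the symmetry of $\mu$. Otherwise let $l=(q'+2-|\alpha|)/2$. Inserting $1=\|w\|^{2l}$ and applying (3) gives
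$$\int w^\alpha\varphi^{(q')}(b)\,d\mu=\sum_{i_1,\dots,i_l}M_{\alpha+2e_{i_1}+\dots+2e_{i_l}}. \tag{5}$$

Expanding $\langle g,v\rangle^r$ writes each coordinate of (1) in terms of integrals of $w^\alpha b^e\varphi^{(q)}(b)$, where $e<2t$ and $|\alpha|+e\le3t+1$. By (4), $b^e\varphi^{(q)}$ is a combination of the $\varphi^{(q')}$ with $|q'-q|\le e$, whose coefficients have total magnitude at most $(5t+1)^e$. Each such $q'$ satisfies $|\alpha|\le q'+2\le7t$, so (5) applies. Substituting $\hat M$ for $M$ defines $\hat u_{A,q,r}$.

Thresholding ensures $|\hat M_\alpha-M_\alpha|\le2\eta$, and $\hat M_\alpha=M_\alpha=0$ unless $\alpha$ is supported in $R$. The coefficients of the remaining moments have total magnitude $N^{O(t)}$. Hence
$$\|\hat u_{A,q,r}-u_{A,q,r}\|\le N^{O(t)}\eta. \tag{6}$$

*Reduction to subspaces.* Let $v'$ and $C'$ be as in the lemma. It suffices to find a listed subspace within $N^{-89}$ of $w'$. Rounding, normalizing and rounding the bias then give a candidate within $4N^{-89}+N^{-90}\le N^{-88}$ of $v'$.

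If at most $t$ entries of $w'$ have magnitude at least $N^{-90}$, a coordinate subspace is within $\sqrt s\,N^{-90}\le N^{-89}$ of $w'$. Otherwise let $A$ consist of $t+1$ such entries. Choose $q\in\{3t,3t+1\}$ to maximize $|\varphi^{(q)}(b')|$, and put $\omega(v)=w^A\varphi^{(q)}(b)$.

*The weight $\omega$ is nearly constant on $C'$.* Let $Y_n=(\varphi^{(n)},\varphi^{(n+1)})$. The recurrence in (4) gives
$$\|Y_n(b)\|_\infty\le(1+|b|)\|Y_{n+1}(b)\|_\infty,\qquad \|Y_n'(b)\|_\infty\le(n+1+|b|)\|Y_n(b)\|_\infty .$$
The first inequality yields $|\varphi^{(q)}(b')|\ge\varphi(b')(B+2)^{-3t}$. Since $\varphi(b')\ge N^{-5}$, we get $|\omega(v')|\ge N^{-O(t)}$.

The second inequality and Grönwall's lemma yield $|\varphi^{(q)}(b)/\varphi^{(q)}(b')-1|\le2N|b-b'|$ on $C'$. Also $|w_i/w_i'-1|\le N^{-29}$ on $C'$ for $i\in A$. Therefore $|\omega(v)/\omega(v')-1|\le N^{-28}$ on $C'$. Setting $Z=\int_{C'}\omega\,d\mu$, we obtain
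$$|Z|\ge\tfrac12N^{-19}|\omega(v')|\ge N^{-O(t)},\qquad \Big\|\frac1Z\int_{C'}\omega\,w\,d\mu-w'\Big\|\le\frac{2|\omega(v')|N^{-119}}{|Z|}\le4N^{-100}. \tag{7}$$

*Isolating the cluster.* The inputs in $A$ have at most $t$ neurons in common, so at most $2t$ atoms have $\omega\ne0$. Take those with $|b|\le N$, which include all of $C'$. Their projections $\langle g,v\rangle$ give at most $2t$ distinct nodes in $[-N^3,N^3]$. Label a node 1 if it comes from $C'$, and 0 otherwise. Nodes with different labels are at least $\delta$ apart.

Every divided difference of order $l$ of these labels has magnitude at most $(2/\delta)^l$. This is clear for $l=0$. For $l\ge1$, the divided difference vanishes if all its nodes have the same label. Otherwise, by symmetry, we may order the nodes so that the first and last have different labels. The usual recursion then has denominator at least $\delta$, and the bound follows by induction. Distances between nodes with the same label play no role.

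By Newton's formula, the interpolating polynomial $P(z)=\sum_{r<2t}P_rz^r$ satisfies $\sum_r|P_r|\le N^{O(t)}$. For an atom with $|b|>N$,
$$|\omega(v)P(\langle g,v\rangle)|\le|b|^{O(t)}e^{-b^2/2}\le e^{-N^2/4}\le\eta .$$
It follows that $\sum_rP_ru_{A,q,r}$ is within $\eta$ of $\int_{C'}\omega\,w\,d\mu$. By (6) and (7),
$$\Big\|\frac1Z\sum_rP_r\hat u_{A,q,r}-w'\Big\|\le4N^{-100}+N^{O(t)}\eta\le N^{-89}$$
once $C_1$ is large enough. ∎

## B Proof of Lemma 2

*An explicit formula.* Let $p_\theta$ be the standard bivariate normal density with correlation $\theta$. Adding independent $\mathcal N(0,h^2)$ variables to $\sqrt{1-h^2}\langle w,x\rangle$ and $\sqrt{1-h^2}\langle w',x\rangle$ shows that
$$\mathbb E\psi_v=\varphi(b),\qquad \mathbb E[\psi_v\psi_{v'}]=p_\theta(b,b'),\qquad \theta=(1-h^2)\langle w,w'\rangle .$$
Mehler's formula is $p_\theta(b,b')=\sum_n\theta^n\varphi^{(n)}(b)\varphi^{(n)}(b')/n!$. Together with (3), it gives $T(v)=\mathbb E[y\Psi_v]$, where, with $z=\langle w,x\rangle$,
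$$\Psi_v(x)=h\sum_{n\ge0}\frac{(1-h^2)^n}{n!}\varphi^{(n)}(b)He_{n+2}(z)=\frac{h\,\partial_z^2p_{1-h^2}(-b,z)}{\varphi(z)} .$$
By (4), $\|\Psi_v\|^2\le\sum_n(1-h^2)^{2n}(n+2)^3=h^{-O(1)}$. The recurrence $zHe_n=He_{n+1}+nHe_{n-1}$ likewise gives $\|z\Psi_v\|\le h^{-O(1)}$. Since $|f(x)|\le1+\sum_j|a_j||\langle w_j,x\rangle|$, we have $\mathbb E[y^2\mid z]=O(1+z^2)$. Therefore
$$\mathbb E[y^2\Psi_v^2]\le N^{O(1)}. \tag{8}$$

*Regularity.* The kernel $K$ is even in each argument. It lies in $[0,1]$ because $1-\theta^2\ge h^2$. The bounds $0\le\psi_v\le0.4/h$ and $\mathbb E|\psi_v-\psi_{\tilde v}|\le\|v-\tilde v\|/(4h^2)$ show that $K$ is $h^{-2}$-Lipschitz in $v$. Thus $|T|\le1$, and $T$ is $h^{-2}$-Lipschitz.

*Localization.* Whenever $0\le\theta\le\langle w,w'\rangle$ and $\nu=\sqrt{1-\theta^2}$, we have $\|w-w'\|^2\le2\nu^2$ and $1-\theta\le\nu$. Hence
$$\|v-v'\|\le(\sqrt2+|b|)\nu+|b'-\theta b|. \tag{9}$$
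Change the sign of $v'$ if necessary so that $\langle w,w'\rangle\ge0$. With $\zeta=(b'-\theta b)/\nu$, we have $p_\theta(b,b')=\varphi(b)\varphi(\zeta)/\nu$. By (9),
$$\|v-v'\|\,p_\theta(b,b')\le(\sqrt2+|b|+|\zeta|)\varphi(b)\varphi(\zeta)\le1 .$$
Consequently,
$$K(v,v')\le h/\operatorname{dist}(v,v'). \tag{10}$$
If $|T(v)|\ge N^{-20}$, some atom has $K(v,v')\ge N^{-20}$. Then (10) proves part (a).

*Energy of a heavy cluster.* Let $C$ be heavy, and choose $(w_0,b_0)\in C$ with $|b_0|\le B$. Put $F(x)=\int_C\langle w,w_0\rangle^2\psi_v(x)\,d\mu(v)$. Then
$$\iint_{C\times C}K\,d\mu\,d\mu=h\,\mathbb E\Big\|\int_Cww^{\mathsf T}\psi_v\,d\mu\Big\|_{\mathrm F}^2\ge h\,\mathbb EF^2 .$$
On $C$, the function $\langle w,w_0\rangle^2\varphi(b)$ is within $2N^{-9}$ of $\varphi(b_0)\ge0.39N^{-4}$. Since $|\mu(C)|\ge N^{-3}$, this gives $|\mathbb EF|\ge N^{-7}/3$.

Let $E$ be the union over $v\in C$ of the slabs $|\sqrt{1-h^2}\langle w,x\rangle+b|\le Nh$. Then $\mathbb P(E)\le N^2h$, and $|F|\le\varphi(N)/h$ outside $E$. So $|\mathbb E[F1_E]|\ge N^{-7}/4$, and Cauchy–Schwarz gives
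$$h\,\mathbb EF^2\ge\frac{h\,N^{-14}}{16\,\mathbb P(E)}\ge N^{-17}.$$

*Finding the atom.* The cluster $-C$ is distinct from $C$ and contributes the same energy. Every atom outside $C\cup-C$ has $\operatorname{dist}$ greater than $N^{-10}$ from $C$. By (10),
$$\int_CT\,d\mu\ge2N^{-17}-N^{-20}\ge N^{-17}.$$
Partition $C$ into its at most $N$ fine clusters. On each one, replace $T$ by its value at a single atom. This changes the integral by at most $h^{-2}N^{-119}=N^{-59}$. Hence some fine cluster $C'$ and some $v'\in C'$ satisfy $\mu(C')T(v')\ge N^{-18}/2$. Both factors have magnitude at most 1, so both have magnitude at least $N^{-19}$. ∎

## C Proof of Theorem 1

*Estimation.* We have $\mathbb Ef^4=O(1)$. Gaussian hypercontractivity therefore gives $\mathbb E[y^2He_\alpha^2]\le N^{O(t)}$ for $|\alpha|\le7t$. There are $(dN)^{O(t)}$ moments and candidates, and the candidates are independent of the second batch. By (8) and median-of-means, $N^{O(t)}\log d$ samples make all estimates in Steps 1 and 2 accurate, except with probability $1/N$. Assume this event and that of Lemma 1.

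*The stored neurons.* An accepted candidate has $|T(v)|\ge N^{-20}$, so $\operatorname{dist}(v,v_j)\le N^{-10}$ for some $j$. Pruning therefore removes all its weights outside $\operatorname{supp}w_j$. A candidate has at most $s$ nonzero weights, so pruning and renormalizing move it by at most $2\sqrt s\,N^{-10}\le N^{-9}/2$. The result is within $\operatorname{dist}\le N^{-9}$ of $v_j$. Stored neurons are more than $2N^{-9}$ apart, so they correspond to different indices $j$. This gives the injective map in the theorem.

Conversely, let $C$ be heavy and take $v'$ from Lemma 2(b). Its bias has magnitude at most $B+1$. Lemma 1 supplies a candidate $v$ within $N^{-88}$ of $v'$. Then $|T(v)|\ge N^{-19}-N^{-28}$, so $v$ is accepted. Its pruned version is stored or lies within $2N^{-9}$ of a stored neuron. Thus all atoms of $C$ are within $\operatorname{dist}\le N^{-8}$ of one stored neuron.

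*Approximation.* Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. By (3),
$$\Pi\sigma_v=\sigma_v-S(b)-S'(b)\langle w,x\rangle .$$
Since $\Pi\sigma_v=\Pi\sigma_{-v}$, we have
$$\Pi f=\int\Pi\sigma_v\,d\mu,\qquad \|\Pi\sigma_v\|\le e^{-b^2/4},\qquad \|\Pi\sigma_v-\Pi\sigma_{v'}\|\le\operatorname{dist}(v,v').$$
The middle bound follows from $\mathbb E(z-|b|)_+^2\le e^{-b^2/2}$.

Discard the coarse clusters whose atoms all have $|b|>B$. This costs at most $N^{-2}$ in norm. Discarding the other non-heavy clusters costs at most $N\cdot N^{-3}+N^{-9}$. Moving each heavy cluster to its stored neuron costs at most $N^{-8}$ in total. Hence
$$\mathcal L(c)=\Big\|\Pi f-\sum_lc_l\Pi\sigma_{\hat v_l}\Big\|^2\quad\text{satisfies}\quad\min_{\|c\|_1\le1}\mathcal L(c)\le9N^{-4}.$$

*Fitting.* Up to a constant, $\mathcal L$ is a quadratic with coefficients $\mathbb E[y\,\Pi\sigma_{\hat v_l}]$ and $\mathbb E[\Pi\sigma_{\hat v_l}\Pi\sigma_{\hat v_{l'}}]$. These are means of variables with bounded variance. By Chebyshev's inequality, averages over $N^{O(1)}$ fresh samples estimate all of them within $N^{-5}$, except with probability $1/N$.

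The empirical quadratic is convex, has bounded coefficients, and is uniformly accurate to $3N^{-5}$ on the $\ell_1$ ball. For such a quadratic, $n$ Frank–Wolfe steps reach the minimum within $O(1/n)$ (Jaggi, 2013). Taking $n=N^5$ gives $\hat a$ with $\mathcal L(\hat a)\le16N^{-4}$. We output
$$\hat f=\sum_l\hat a_l\,\Pi\sigma_{\hat v_l}+\hat M_0+\sum_i\hat M_{e_i}x_i .$$
This has the stated form, and $\|\hat f-f\|\le4N^{-2}+2\eta\sqrt{s+1}\le\epsilon$. The total failure probability is at most $4/N\le\epsilon$.

*Resources.* The moments are never tabulated. Whenever $\hat M_\alpha$ is needed, we recompute it from the first batch. A median of group means can be found in constant extra memory by recomputing the means and counting ranks.

The set $J$ of inputs that occur in a nonzero $\hat M_\alpha$ lies in $R$. Only the coordinates of $g$ in $J\cup\{d+1\}$ affect $\hat u$, so only these are drawn. One coordinate of $\hat u_{A,q,r}$ is a nested sum that needs $O(t)$ counters. We represent an orthonormal basis of the current subspace by its coefficients in the vectors $\hat u_{A,q,r}$. These are computed from the Gram matrix and take $O(t^2)=O(s)$ numbers. The current candidate, the stored neurons and the Frank–Wolfe iterate also take $O(s)$ numbers, with the coefficients of the quadratic recomputed as needed.

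Recomputation is nested to constant depth, so the time is $(dN)^{O(t)}$. Labels enter only through correlations, at accuracy $N^{-O(t)}$, with functions of norm $N^{O(t)}$. This gives the correlational implementation. The products with $y$ have second moments $N^{O(t)}$, so truncating them at $N^{O(t)}$ and rescaling gives the SQ implementation. ∎

## D Proof of Theorem 2

Write $z_v(x)=\langle w,x\rangle+b$ and $z_j=z_{v_j}$. If $\|v-v'\|=\Delta\le1$, then
$$\mathbb P(\operatorname{sign}z_v\ne\operatorname{sign}z_{v'})\le\mathbb P(|z_v|\le\sqrt\Delta)+\mathbb P(|z_v-z_{v'}|>\sqrt\Delta)\le2\sqrt\Delta. \tag{11}$$
Assumption 2 thus gives $\operatorname{dist}(v_j,v_{j'})\ge\gamma^2/4$ for $j\ne j'$. It also gives $|b_j|\le\sqrt{2\ln(1/\gamma)}$.

*Recovering the supports.* Run Steps 1 and 2 with $\epsilon=(\gamma/s)^C$, for a large constant $C$. Every coarse cluster is then a heavy singleton. By Appendix C, the stored neurons correspond bijectively to the planted ones, within $\operatorname{dist}\le N^{-8}$. Their supports are exact by Assumption 2.3. Orient each $v_j$ to agree with its stored copy, which changes the representation of $f$ by an affine term.

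*A linear system.* Consider the gated model
$$F(x)=\ell_0(x)+\sum_j1\{z_j(x)>0\}\,\ell_j(x),$$
where $\ell_j$ is affine in the inputs of neuron $j$ and $\ell_0$ is affine in the inputs in $R$. This is the sensing model of Fridovich-Keil and Pilanci (2026), with only $m$ patterns and with affine terms added. It has at most $4s$ parameters. It represents $f$ with $\ell_j=a_jz_j$.

We claim that every nonzero parameter vector gives $\mathbb P(F\ne0)\ge p_0$, where $p_0=(\gamma/s)^{O(1)}$ does not depend on $C$. If only $\ell_0$ is nonzero, this is immediate. Otherwise fix $j\ge1$ with $\ell_j\ne0$. Let $x^\perp=x-z_j(x)w_j$, which is independent of $z_j(x)$.

For $j'\ne j$ and $\theta=\langle w_j,w_{j'}\rangle$, the variable $z_{j'}(x^\perp)$ is normal with mean $b_{j'}-\theta b_j$ and variance $1-\theta^2$. Apply (9), changing the sign of $v_{j'}$ if $\theta<0$. It shows that the absolute mean or the standard deviation is at least
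$$\delta_j=\frac{\gamma^2}{4(3+|b_j|)}.$$
In either case the density is at most $1/(2\delta_j)$ on $[-\delta_j/2,\delta_j/2]$. Put $\lambda=\delta_j/(2m)$. With probability at least $1/2$, we have $|z_{j'}(x^\perp)|>\lambda$ for all $j'\ne j$.

On this event, for $0<u\le\lambda$, the points $x^\perp\pm uw_j$ differ only in gate $j$. The affine formulas for $F$ on their two cells differ by $\ell_j$, so at least one formula is not identically zero. A nonzero affine function vanishes only on a null set. Hence, almost surely, $F$ is nonzero at one of the two points. This gives
$$\mathbb P(F\ne0)\ge\tfrac12\lambda\,\varphi(|b_j|+1)\ge(\gamma/s)^{O(1)},$$
which proves the claim.

*Solving the system.* Draw $n'=\lceil400s/p_0\rceil$ fresh examples, each giving one linear equation. While the kernel is nontrivial, each equation reduces its dimension with probability at least $p_0$. By Markov's inequality, the system has a unique solution with probability at least $0.99$.

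By (11), the stored gates equal the true gates on all these examples, except with probability $2mn'N^{-4}\le0.01$ for large $C$. So we can form the system. Conjugate gradients on its normal equations finds the solution in at most $4s$ steps and $O(s)$ memory. Finally, $\ell_j=a_jz_j$ determines $a_j$ and $v_j$, because $\|w_j\|=1$ and the stored neuron fixes the orientation. ∎

## E Proof of Theorem 3

In both parts we give answers that do not depend on the target, and show that they are valid for most targets. It is enough to treat deterministic algorithms, since the bounds can be averaged over the algorithm's randomness.

### E.1 Correlational queries

Work inside a $t\times t$ block of $G$. Put $\rho=\sqrt\epsilon\le(30t)^{-2}$ and $\tau=\epsilon^{t/20}\le\epsilon$. For a unit vector $w\in\mathbb R^t$, let
$$f_w(x)=F(\langle w,x\rangle),\qquad F(z)=2^{1-t}\sum_{j=0}^{t-1}(-1)^j\binom{t-1}{j}(z-j\rho)_+ .$$
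These networks satisfy Assumption 1, and $\|f_w\|\le1$.

*The targets are not small.* At a central knot, the slope of $F$ changes by at least $1/t$. So on an interval of length $\rho$ inside $[0,1]$, the slope has magnitude at least $1/(2t)$. Therefore
$$\|f_w\|^2\ge\varphi(1)\frac{\rho^3}{48t^2}>4\epsilon^2 .$$

*The targets are nearly orthogonal.* By (3), $\mathbb E[F\,He_n]$ is $2^{1-t}$ times a finite difference of $S^{(n)}$ of order $t-1$ and step $\rho$. By (4), its magnitude is at most $\rho^{t-1}\sqrt{(n+t-2)!}$. If $|\langle w,w'\rangle|\le1-\rho$, then
$$|\mathbb E[f_wf_{w'}]|\le\rho^{2t-2}\sum_{n\ge0}\frac{(n+t-2)!}{n!}(1-\rho)^n=\rho^{t-1}(t-2)!\le\rho^{(t-1)/2}.$$

Let $\mathcal W$ be a maximal set of unit vectors whose pairwise inner products have magnitude at most $1-\rho$. The balls of radius $\sqrt{2\rho}$ around $\pm\mathcal W$ cover the sphere. Their projections cover the unit ball of $\mathbb R^{t-1}$, so $2|\mathcal W|(2\rho)^{(t-1)/2}\ge1$. Bounding the top eigenvalue of the Gram matrix by its row sums gives, for every $\|\chi\|\le1$,
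$$\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\mathbb E[f_w\chi]^2\le\frac1{|\mathcal W|}+\rho^{(t-1)/2}\le3(2\rho)^{(t-1)/2}\le\rho^{2t/5}=\tau^4 .$$

*The oracle.* Answer every query with 0. Each answer has error above $\tau$ for at most a $\tau^2$ fraction of the targets. The resulting output $\hat f$ does not depend on $w$. If $\|\hat f-f_w\|\le\epsilon$, then $\hat f\ne0$ and
$$\mathbb E\big[f_w\hat f/\|\hat f\|\big]^2\ge\|f_w\|^2-\epsilon^2>\tau^2 .$$
This also holds for at most a $\tau^2$ fraction of the targets. An algorithm with at most $1/\tau$ queries therefore succeeds on at most a $2\tau<2/3$ fraction. ∎

### E.2 General statistical queries

Let $\Lambda(z)$ be the distance from $z$ to $\mathbb Z$. Let $\Lambda_L=\Lambda\cdot1_{[-L,L]}$ with $L=\lfloor(W-1)/4\rfloor$. This is a combination of $4L+1\le W$ shifted ReLUs with coefficients of magnitude at most 2. Draw $w\sim\mathcal N(0,I_k/k)$ on the $k$ inputs of the block, and set
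$$f_w(x)=\beta\,\Lambda_L\big(\sqrt W\langle w,x\rangle\big),\qquad \beta=\frac1{4W^{3/2}},\qquad \tau=(k/W)^{k/16}.$$
With probability at least $3/4$ we have $\|w\|\le2$. In that case $f_w$ satisfies Assumption 1. Moreover, replacing $\Lambda_L$ by $\Lambda$ then changes the label with probability at most $2e^{-W/200}$. Take $C_2$ so large that this is at most $\tau/4$ and that $\tau\le1/100$.

*Pairwise independence.* Let $U(x)=\sqrt W\langle w,x\rangle\bmod1$. For fixed $x,x'$, let $p_{x,x'}$ be the density of $(U(x),U(x'))$ on $[0,1)^2$ over the choice of $w$. Its Fourier coefficient at $(a,b)\in\mathbb Z^2$ is $\exp(-2\pi^2W\|ax+bx'\|^2/k)$, where the norm is over the $k$ block coordinates. For independent Gaussian $x,x'$, Parseval's identity gives
$$\mathbb E\|p_{x,x'}-1\|_{L^2([0,1)^2)}^2=\sum_{(a,b)\ne0}\Big(1+\frac{8\pi^2W}{k}(a^2+b^2)\Big)^{-k/2}\le(k/W)^{k/2}=\tau^8 .$$
Here we used $k\ge3$ and $\sum_{(a,b)\ne0}(a^2+b^2)^{-3/2}<10$.

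*The oracle.* Answer each query $\chi$ as if the label were $\beta\Lambda(u)$, with $u$ uniform on $[0,1)$ and independent of $x$. Put
$$\bar\chi(x,u)=\chi(x,\beta\Lambda(u))-\int_0^1\chi(x,\beta\Lambda(u'))\,du' .$$
For each $x$, this function of $u$ has mean zero and second moment at most 1. By Cauchy–Schwarz,
$$\mathbb E_w\big(\mathbb E_x\bar\chi(x,U(x))\big)^2=\mathbb E_{x,x'}\iint\bar\chi(x,u)\bar\chi(x',u')\big(p_{x,x'}(u,u')-1\big)\,du\,du'\le\tau^4 .$$
So $|\mathbb E_x\bar\chi(x,U(x))|\le\tau/2$, except with probability $4\tau^2$ over $w$. For $\|w\|\le2$, truncation adds at most $\tau/2$ to the error of the answer.

Let $\hat f$ be the output under these answers. Apply the same bound to the additional query $\chi(x,y)=\min\{1,\beta^{-2}(y-\hat f(x))^2\}$. Its answer is at least $1/48$, the variance of the uniform distribution on $[0,1/2]$. When this answer is valid,
$$\|\hat f-f_w\|^2\ge\beta^2\big(\tfrac1{48}-\tau\big)>\frac{1}{1600W^3}.$$
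Conditional on $\|w\|\le2$, an algorithm with at most $1/\tau$ queries thus succeeds with probability at most $\frac43(1/\tau+1)\,4\tau^2<2/3$. For the last assertion of the theorem, take $W=t$ and $k=\lfloor t/C_2\rfloor$. ∎

## F Proof of Corollary 1 and Remark 2

**(a)** Since $ds\le1/\epsilon$, Theorem 1 gives cost $\epsilon^{-O(t)}$. Theorem 3(a) gives the lower bound for $t\ge20$. For $t<20$, choose an input $i$ incident to an edge. The networks $0$ and $4\epsilon(x_i)_+$ are more than $2\epsilon$ apart, yet indistinguishable at tolerance $4\epsilon$. The cost is therefore at least $1/(4\epsilon)$.

**(b)** The upper bound follows from $t\le\sqrt s$. For the lower bound, apply Theorem 3(b) to a complete block of side $\lfloor\sqrt s\rfloor$.

**(c)** Put $D=\log d/\log(1/p)$, so that $6\le D=O(\log d)$. For $u=\lceil3D\rceil$, the expected number of $u\times u$ blocks is at most $d^{2u}p^{u^2}\le d^{-u}$. Thus $t\le3D$ with probability $1-o(1)$, and Theorem 1 gives the upper bound.

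For the lower bound, fix $k=\lfloor D/2\rfloor$ inputs. Their number of common neurons is binomial with mean $dp^k\ge\sqrt d$. With probability $1-o(1)$, Theorem 3(b) therefore applies with $W=\lfloor\sqrt d/2\rfloor$, and gives cost $d^{\Omega(D)}$.

**(d)** If $t$ is bounded, use Theorem 1. Otherwise $\mathcal G$ contains every complete bipartite graph. We use the following result of Li et al. (2024, Section 4).

> Let $\Lambda:\mathbb R\to[-1,1]$ be 1-Lipschitz and 1-periodic, and let $2\sqrt k\le\lambda\le\operatorname{poly}(k)$. Consider the targets $\Lambda(\lambda\langle w,x\rangle)$ for unit $w\in\mathbb R^k$, with standard Gaussian inputs and Gaussian label noise of inverse-polynomial variance. A polynomial-time learner that improves on the squared loss of the best constant by $1/\operatorname{poly}(k)$ yields a polynomial-time quantum algorithm for GapSVP within polynomial factors.

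Take the triangle wave of Appendix E.2, with $W=4k$ and $\lambda=\sqrt W$. After scaling by $\beta$, the target agrees with the network $f_w$ except with probability $e^{-\Omega(k)}$. Polynomially many samples from the two therefore have total variation distance $o(1)$. The unscaled wave has variance $1/48+o(1)$. Learning $f_w$ to error $\beta/100$ would beat the best constant by a constant margin, which contradicts the assumption.

**Remark 2.** Take $W=\lceil C_2k\rceil$ in Appendix E.2, and write $z=\sqrt W\langle w,x\rangle$. Every knot $c$ of $\Lambda_L$ is at least $-L$, so
$$(z-c)_+=\big((z+L)_+-(L+c)\big)_+ .$$
Thus $f_w$ is computed by one first-layer neuron $(z+L)_+$ that feeds at most $W$ second-layer neurons. This network has $s\le k+2W=O(k)$ weights, and the mask of each layer is a star. The functions are unchanged, so their SQ cost is still $2^{\Omega(k)}=2^{\Omega(s)}$. ∎
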